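# A Short Proof of the Clarke–Barron Asymptotics for Bayes Mixtures

Claude

*Autonomous unpublished manuscript*

*Abstract*—**For $n$ independent observations from a member of a smooth $d$-parameter family, Clarke and Barron showed that the relative entropy between the true distribution and a Bayes mixture is $(d/2)\log n+c+o(1)$, and they gave a matching $L^1$ expansion of the log density ratio. They assume a positive definite information matrix, a prior density continuous and positive at the true parameter, and posterior consistency with exceptional probability $o(1/\log n)$. We give a short, elementary proof of their full theorem. The main step splits the sample into blocks to show that, if the normalized density ratio is bounded in probability, its logarithm has an exponentially small upper tail. Laplace's approximation is then needed only in probability. The same proof shows that, under their local conditions, posterior consistency with no rate is necessary and sufficient for the expansions, and that a first moment can replace their second moment condition on the second derivatives.**

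## I. Introduction

The price of using a Bayes mixture in place of an unknown distribution, whether for coding or for prediction, is a relative entropy. Clarke and Barron [3] determined this price for smooth parametric families, up to a term that vanishes with the sample size. The formula is easy to guess from Laplace's method. The work lies in showing that an approximation valid for typical samples remains valid in expectation. Here we show that a short argument based on independence does most of that work.

Let $\{P_\theta:\theta\in\Theta\}$, $\Theta\subset\boldsymbol R^d$, have jointly measurable densities $p_\theta(x)$ with respect to a sigma-finite measure, and let $w$ be a prior probability density on $\Theta$. The observations $X_1,X_2,\ldots$ are independent with distribution $P=P_{\theta_o}$, where $\theta_o$ is interior to $\Theta$. Expectations $E$ are taken under this distribution, and logarithms are natural. Write $p(x^n|\theta)=\prod_{i=1}^n p_\theta(x_i)$. The mixture $M_n$ has density

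$$m(x^n)=\int_\Theta p(x^n|\theta)\,w(\theta)\,d\theta,$$

and the quantity of interest is

$$D_n=D(P^n\|M_n)=E\log\frac{p(X^n|\theta_o)}{m(X^n)}.$$

Under the smoothness and consistency conditions of Section II, and when the two usual definitions of the Fisher information $I$ agree, the result of [3] reads

$$D_n=\frac d2\log\frac n{2\pi e}+\frac12\log\det I+\log\frac1{w(\theta_o)}+o(1).\tag{1.1}$$

The difficulty can be seen in terms of the normalized density ratio

$$U_n=n^{d/2}\,\frac{m(X^n)}{p(X^n|\theta_o)}.\tag{1.2}$$

Laplace's method approximates $U_n$ outside an event of small probability. On that event, the obvious bound $EU_n\le n^{d/2}$ allows $\log U_n$ to be of order $\log n$. This is why [3] asks for exceptional probabilities of order $o(1/\log n)$.

Suppose, however, that $U_n\le K$ with probability at least $1/2$ at every sample size. Cut the sample into $k$ blocks. Except with probability $2^{-k}$, some block satisfies this bound. The mixture gives that event a probability of at most $n^{-d/2}$ times a polynomial in $k$. Hence $\log U_n$ is exponentially unlikely to exceed a multiple of $k$, whatever the value of $n$. This is Lemma 4.1.

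The proof in [3, Sec. IV] bounds the mixture above and below by perturbed normal integrals on three events. It shows by a refined Chebyshev inequality that two of them fail with probability $o(1/n)$, assumes a rate for the third, and then estimates the contributions of the failures separately in each direction. None of these steps is needed here. Besides Lemma 4.1, we use one Taylor expansion, dominated convergence, and a one-line lower bound on the mixture.

Later work has mostly widened the setting. Clarke and Barron [4] obtain uniformity on compact sets, and Ghosal and Samanta [6] consider nonregular families. Lattimore and Hutter [8] prove an upper bound for dependent sources, without the term $-d/2$ contained in (1.1). Takeuchi and Barron [10] study minimax regret, and the proof of their Theorem 2 again uses probability bounds of order $o(1/\log n)$. Closest in plan is Eguchi and Masuda [5, Sec. 3.2], who also pass from convergence in probability to convergence in mean by uniform integrability. They allow dependent data, but assume moments of all orders for three derivatives of the log likelihood, together with inverse moments of the observed information.

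Our ingredients have classical sources. The form of Laplace's method used below is standard in proofs of posterior normality; see Bickel and Yahav [1] and Walker [12]. Repeating a test on independent blocks to make its errors exponentially small is a device associated with Le Cam and Schwartz; see [9] and van der Vaart [11, Lemma 10.3]. Restricting the mixture to a ball of radius of order $n^{-1/2}$, and the argument for uniform integrability of the squared score, both appear in [3]. What we believe to be new is the use of blocks to deduce uniform integrability of $\log^+U_n$ from boundedness in probability.

Section II states the results and Section III notes some consequences. The whole proof of the main theorem is in Section IV. Section V discusses the consistency condition.

## II. Statement of Results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $y^+$, $y^-$ for the positive and negative parts of $y$. Derivatives are with respect to $\theta$, and $W(\cdot|X^n)$ is the posterior distribution.

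*Condition 1:* For some $\delta_o>0$ and $P$-almost every $x$, the function $\log p_\theta(x)$ is twice differentiable on $|\theta-\theta_o|<\delta_o$, with second derivatives continuous at $\theta_o$. Moreover,

$$E\sup_{|\theta-\theta_o|<\delta_o}\|\nabla^2\log p_\theta(X)\|<\infty,\qquad E|\nabla\log p_{\theta_o}(X)|^2<\infty .$$

*Condition 2:* The function $\theta\mapsto D(P\|P_\theta)$ is twice continuously differentiable at $\theta_o$, where its Hessian $J$ is positive definite. The density $w$ is continuous at $\theta_o$, and $w(\theta_o)>0$.

*Condition 3:* For each neighborhood $N$ of $\theta_o$, $W(N|X^n)\to1$ in probability.

Each of these follows from the condition with the same number in [3]. Condition 2 is unchanged. In Condition 1, [3] requires the supremum to have a finite second moment. In Condition 3, it requires

$$P^n\{W(N^c|X^n)>\epsilon\}=o(1/\log n)\quad\text{for every }\epsilon>0.\tag{2.1}$$

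Let $s(x)=\nabla\log p_{\theta_o}(x)$ be the score, $I=E\,s(X)s(X)^T$ the Fisher information, and $S_n=n^{-1/2}\sum_{i=1}^n s(X_i)$. We do not assume that $I=J$. Put

$$c_n=\frac d2\log\frac n{2\pi}+\log\frac1{w(\theta_o)}+\frac12\log\det J,$$

$$R_n=\log\frac{p(X^n|\theta_o)}{m(X^n)}+\frac12S_n^TJ^{-1}S_n-c_n .$$

*Theorem 2.1:* Assume Conditions 1 and 2.

a) We have $ER_n^+\to0$, and

$$\limsup_{n\to\infty}\,(D_n-c_n)\le-\tfrac12\operatorname{tr}(IJ^{-1}).$$

b) If Condition 3 also holds, then

$$\lim_{n\to\infty}E|R_n|=0\tag{2.2}$$

and

$$\lim_{n\to\infty}(D_n-c_n)=-\tfrac12\operatorname{tr}(IJ^{-1}).\tag{2.3}$$

If in addition $I=J$, then (1.1) holds, and

$$\log\frac{m(X^n)}{p(X^n|\theta_o)}+D_n\to\tfrac12(\chi^2_d-d)\quad\text{in distribution}.\tag{2.4}$$

c) Conversely, either (2.2) or (2.3) implies Condition 3.

Parts a) and b) contain all of [3, Theorem 2.1]. In particular, $ER_n^+\to0$ is the one-sided bound on the log density ratio that is proved there without posterior consistency. The necessity of consistency was already remarked in [3, Sec. II]. Part b) closes the gap between that necessary condition and the sufficient condition (2.1).

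The second result concerns Condition 3 itself. Following [3], call a family on a separable metric space *sound* if weak convergence of a sequence $P_\theta$ to $P_{\theta_o}$ is equivalent to $\theta\to\theta_o$.

*Proposition 2.2:*

a) Under Conditions 1 and 2, a sound family satisfies Condition 3.

b) There are a family and a prior that satisfy Conditions 1–3, with bounded second derivatives of the log density, for which (2.1) fails.

Part a) is known, even with a rate [3, Theorem 2.2]. We include it because it takes only a few lines when no rate is required. Part b) shows that dropping (2.1) enlarges the scope of the theorem.

## III. Applications

### A. Density Estimation and Source Coding

As explained in [3, Sec. III], $D_n$ is the redundancy of the code based on $M_n$, apart from rounding of the code lengths. By the chain rule it is also the cumulative risk $\sum_{k=0}^{n-1}ED(p_{\theta_o}\|\hat p_k)$ of the Bayes predictive densities $\hat p_k$. Under Conditions 1 and 2, therefore, these quantities obey (2.3) exactly when the posterior is consistent. In that case the individual risk $D_{n+1}-D_n$ tends to zero.

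### B. Hypothesis Testing

The block argument yields tests of $\theta=\theta_o$ whose level may depend arbitrarily on $n$. Under Conditions 1–3, there is a constant $C$ such that, for all $n\ge1$ and $0<\alpha\le1/2$, some test of level $\alpha$ has prior-averaged type-II error at most

$$C\,n^{-d/2}\bigl(\log(1/\alpha)\bigr)^{1+d/2}.$$

Indeed, the proof of Theorem 2.1 verifies the hypothesis of Lemma 4.1, and one may accept on the set $B$ of (4.2) with $k=\lceil\log_2(1/\alpha)\rceil$.

## IV. Proof of the Main Theorem

We use the central limit theorem, the law of large numbers (almost surely and in $L^1$), and the following standard facts.

- A uniformly integrable sequence that tends to zero in probability tends to zero in $L^1$.
- A sequence is uniformly integrable if it is bounded in $L^2$ or convergent in $L^1$.
- Nonnegative integrable variables $Y_n$ are uniformly integrable if $Y_n\to Y$ in distribution and $EY_n\to EY<\infty$ [2, Theorem 3.6].

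The first lemma concerns the ratio $U_n$ of (1.2) and needs no smoothness.

*Lemma 4.1:* Suppose that $K\ge1$ and that $P^n\{U_n\le K\}\ge1/2$ for all $n\ge1$. Then, for all positive integers $n$ and $k$,

$$P^n\{U_n>2^k\}\le2^{-k}\bigl(1+Kk(2k)^{d/2}\bigr).\tag{4.1}$$

In particular, $\log^+U_n$ is bounded in $L^2$, and hence uniformly integrable.

*Proof:* We find a set $B$ of sequences $x^n$ with

$$P^n(B^c)\le2^{-k},\qquad n^{d/2}M_n(B)\le Kk(2k)^{d/2}.\tag{4.2}$$

If $k>n$, the whole space will do. Otherwise let $b=\lfloor n/k\rfloor\ge n/(2k)$ and

$$A=\{x^b:\ b^{d/2}m(x^b)\le K\,p(x^b|\theta_o)\}.$$

Then $P^b(A)\ge1/2$ by hypothesis, and integration over $A$ gives $M_b(A)\le Kb^{-d/2}$. Fix $k$ disjoint blocks of $b$ coordinates, and let $B$ be the set where at least one block lies in $A$. Under $P^n$ the blocks are independent, so $P^n(B^c)\le2^{-k}$. Under $M_n$ each block has distribution $M_b$, so $M_n(B)\le kKb^{-d/2}$. This proves (4.2).

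Since $E\,U_n1_B\le n^{d/2}M_n(B)$, Markov's inequality gives

$$P^n\{U_n>2^k\}\le P^n(B^c)+2^{-k}n^{d/2}M_n(B),$$

and (4.1) follows. □

We turn to Laplace's method, assuming Conditions 1 and 2. Replace the parameter by $J^{1/2}(\theta-\theta_o)$. This preserves the conditions and leaves $m$, $c_n$, $R_n$ and $\operatorname{tr}(IJ^{-1})$ unchanged. We may thus take $\theta_o=0$ and $J$ equal to the identity. Then $R_n=\log(G_n/U_n)$, where

$$G_n=w(0)(2\pi)^{d/2}e^{|S_n|^2/2}=\int e^{t^TS_n}f(t)\,dt,\qquad f(t)=w(0)e^{-|t|^2/2}.$$

Note that $G_n\ge w(0)$.

Let $H(x)=-\nabla^2\log p_0(x)$ and, for small $r>0$,

$$h_r(x)=\sup_{|\theta|<r}\|\nabla^2\log p_\theta(x)+H(x)\|.$$

By Condition 1 and dominated convergence, $Eh_r\to0$ as $r\to0$. Taylor's theorem gives

$$\Bigl|\log\frac{p_\theta(x)}{p_0(x)}-\theta^Ts(x)+\frac12\theta^TH(x)\theta\Bigr|\le\frac12|\theta|^2h_r(x),\qquad|\theta|<r.\tag{4.3}$$

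Taking expectations shows that

$$D(P\|P_\theta)=-\theta^TEs+\tfrac12\theta^T(EH)\theta+o(|\theta|^2).$$

The left side is nonnegative, so $Es=0$, and $EH=J$ is the identity. Thus $S_n$ converges in distribution to $Z\sim N(0,I)$, and $E|S_n|^2=\operatorname{tr}I=E|Z|^2$. It follows that $|S_n|^2$ is uniformly integrable.

Summing (4.3) over the sample, we obtain, for $|t|<r\sqrt n$,

$$\log\frac{p(X^n|t/\sqrt n)}{p(X^n|0)}=t^TS_n-\frac12|t|^2+e_n(t),\qquad|e_n(t)|\le\frac12|t|^2\Delta_n(r),\tag{4.4}$$

where, by the law of large numbers,

$$\Delta_n(r)=\Bigl\|\frac1n\sum_{i=1}^nH(X_i)-EH\Bigr\|+\frac1n\sum_{i=1}^nh_r(X_i)\ \to\ Eh_r\tag{4.5}$$

almost surely and in $L^1$.

Fix a ball $N=\{|\theta|<\delta\}\subset\Theta$ small enough that $Eh_\delta<1/2$ and $w(0)/2\le w\le2w(0)$ on $N$. By the substitution $\theta=t/\sqrt n$, the contribution of $N$ to $U_n$ is

$$V_n=U_n\,W(N|X^n)=\int e^{t^TS_n}f_n(t)\,dt,\tag{4.6}$$

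where $f_n(t)=w(t/\sqrt n)\,e^{-|t|^2/2+e_n(t)}$ for $|t|<\delta\sqrt n$, and $f_n(t)=0$ otherwise.

*Lemma 4.2:* Under Conditions 1 and 2, $V_n/G_n\to1$ in probability, and $\log^+(G_n/V_n)$ is uniformly integrable.

*Proof:* Almost surely, (4.5) holds for all of $r=\delta,\delta/2,\delta/3,\ldots$. On such a sample path, (4.4) shows that $f_n\to f$ pointwise, and that for large $n$ we have $f_n(t)\le2w(0)e^{-|t|^2/4}$ for all $t$. By dominated convergence, for each $L>0$,

$$\int e^{L|t|}\,|f_n(t)-f(t)|\,dt\to0\quad\text{almost surely}.$$

This integral bounds $|V_n-G_n|$ when $|S_n|\le L$. Since $S_n$ is bounded in probability and $G_n\ge w(0)$, the first claim follows.

For the second, keep only $|t|<\delta$ in (4.6). By symmetry, the average of $e^{t^TS_n}$ over this ball is at least one. Hence (4.4) gives $V_n\ge c\,e^{-\delta^2\Delta_n(\delta)/2}$ for a constant $c>0$. So, for a constant $C$,

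$$\log^+(G_n/V_n)\le C+\tfrac12|S_n|^2+\tfrac12\delta^2\Delta_n(\delta),$$

and each term on the right is uniformly integrable. □

*Proof of Theorem 2.1:* From the definitions and (4.6),

$$R_n=\log\frac{G_n}{V_n}+\log W(N|X^n),\qquad ER_n=D_n-c_n+\tfrac12\operatorname{tr}(IJ^{-1}).\tag{4.7}$$

a) We have $R_n^+\le\log^+(G_n/V_n)$, which tends to zero in $L^1$ by Lemma 4.2. The bound on $D_n$ follows from (4.7).

b) By Condition 3, Lemma 4.2 and (4.7), $R_n\to0$ in probability. Hence the almost surely finite variables $U_n=G_ne^{-R_n}$ are bounded in probability, and Lemma 4.1 applies for some $K$. Since

$$R_n^-=\log^+(U_n/G_n)\le\log^+U_n+|\log w(0)|,$$

the sequence $R_n^-$ is uniformly integrable, and $ER_n^-\to0$. Together with a), this proves (2.2), and (2.3) follows from (4.7).

If $I=J$, the trace equals $d$, which gives (1.1). The left side of (2.4) then equals $\frac12(|S_n|^2-d)-R_n+ER_n$, and $S_n$ is asymptotically standard normal. This gives (2.4).

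c) By a), (4.7) and the identity $E|R_n|=2ER_n^+-ER_n$, (2.3) implies (2.2). By Lemma 4.2 and (4.7), (2.2) implies that $W(N|X^n)\to1$ in probability. Since $\delta$ may be arbitrarily small, Condition 3 holds. □

## V. Posterior Consistency

This section is not needed for Theorem 2.1. The first argument is the testing method of Schwartz [9], in the notation of Section IV.

*Proof of Proposition 2.2 a):* The weak topology on the probability measures of a separable metric space is metrizable. By soundness, therefore, some weak neighborhood of $P$ contains no $P_\theta$ with $\theta\notin N$. That is, there are $\epsilon>0$ and finitely many continuous functions $g_j$ with values in $[0,1]$ such that each $\theta\notin N$ has $|E_\theta g_j-Eg_j|\ge2\epsilon$ for some $j$.

Let $C_n$ be the event that the sample mean of every $g_j$ is within $\epsilon$ of $Eg_j$. Then $P^n(C_n)\to1$. By Hoeffding's inequality [7], an average of $n$ independent $[0,1]$-valued variables deviates from its mean by $\epsilon$ or more with probability at most $2e^{-2n\epsilon^2}$. Hence

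$$E\,(U_n-V_n)1_{C_n}\le n^{d/2}\int_{N^c}P^n_\theta(C_n)\,w(\theta)\,d\theta\le2n^{d/2}e^{-2n\epsilon^2}\to0 .$$

Thus $U_n-V_n\to0$ in probability. By Lemma 4.2, $V_n\ge w(0)/2$ with probability tending to one, so $W(N|X^n)=V_n/U_n\to1$ in probability. □

*Proof of Proposition 2.2 b):* Let $\Theta=(-1,1)\cup(2,3)$ and $\theta_o=0$. Let $P_\theta$ be bivariate normal with identity covariance, with mean $(\theta,0)$ on the first interval and $(0,\theta-2)$ on the second. Take $w=c$ on the first interval and $w(2+u)=c\,g(u)$ on the second, where $c$ is a normalizing constant and

$$g(u)=\frac1{\log\log(e^e/u)},\qquad0<u<1.$$

The function $g$ increases from 0 to 1. The second derivative of the log density is identically $-1$, and Conditions 1 and 2 hold with $I=J=1$.

The vector $(S,T)=n^{-1/2}\sum_{i=1}^nX_i$ is standard normal for every $n$. The posterior odds of the second interval against the first are

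$$O_n=\frac{\int_0^{\sqrt n}g(t/\sqrt n)\,e^{tT-t^2/2}\,dt}{\int_{-\sqrt n}^{\sqrt n}e^{tS-t^2/2}\,dt}.$$

For fixed $(S,T)$ this tends to zero by dominated convergence, so $O_n\to0$ in probability. Conditioned on the first interval, the posterior is the normal distribution with mean $S/\sqrt n$ and variance $1/n$, truncated to $(-1,1)$. Condition 3 follows.

Now let $n\ge4$, $|S|\le1$ and $T\ge0$. The range $1<t<2$ contributes at least $g(n^{-1/2})e^{T-2}$ to the numerator, while the denominator is at most $\sqrt{2\pi e}<e^2$. So $O_n\ge1$ whenever $|S|\le1$ and

$$T\ge\tau_n=4+\log\frac1{g(n^{-1/2})}=O(\log\log\log n).$$

This event has probability at least a positive constant times $e^{-(\tau_n+1)^2/2}$. Since $\tau_n^2=o(\log\log n)$,

$$(\log n)\,P^n\bigl\{W\bigl((2,3)\,|\,X^n\bigr)\ge1/2\bigr\}\to\infty,$$

and (2.1) fails. □

## References

[1] P. J. Bickel and J. A. Yahav, "Some contributions to the asymptotic theory of Bayes solutions," *Z. Wahrsch. verw. Gebiete*, vol. 11, pp. 257–276, 1969.

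[2] P. Billingsley, *Convergence of Probability Measures*, 2nd ed. New York: Wiley, 1999.

[3] B. S. Clarke and A. R. Barron, "Information-theoretic asymptotics of Bayes methods," *IEEE Trans. Inform. Theory*, vol. 36, no. 3, pp. 453–471, May 1990.

[4] B. S. Clarke and A. R. Barron, "Jeffreys' prior is asymptotically least favorable under entropy risk," *J. Statist. Plann. Inference*, vol. 41, pp. 37–60, 1994.

[5] S. Eguchi and H. Masuda, "Schwarz type model comparison for LAQ models," arXiv:1606.01627, 2016.

[6] S. Ghosal and T. Samanta, "Expansion of Bayes risk for entropy loss and reference prior in nonregular cases," *Statist. Decisions*, vol. 15, pp. 129–140, 1997.

[7] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[8] T. Lattimore and M. Hutter, "Asymptotics of continuous Bayes for non-i.i.d. sources," arXiv:1411.2918, 2014.

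[9] L. Schwartz, "On Bayes procedures," *Z. Wahrsch. verw. Gebiete*, vol. 4, pp. 10–26, 1965.

[10] J. Takeuchi and A. R. Barron, "Asymptotically minimax regret by Bayes mixtures," arXiv:2406.17929, 2024.

[11] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge: Cambridge Univ. Press, 1998.

[12] A. M. Walker, "On the asymptotic behaviour of posterior distributions," *J. Roy. Statist. Soc., Ser. B*, vol. 31, pp. 80–88, 1969.
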